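# Hidden Matchings and Competitive Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $m$ users has a list drawn from $n$ products. We want to find most users a top-rated product on their lists, using few noiseless queries. We treat every preference model that is closed under deleting, repeating and reordering users and products, and whose ratings either lie on a finite scale or carry only ordinal information. For each such model, a count of *hidden matchings* determines the worst-case number of queries per user and product, over all lists, to within polylogarithmic factors. One scheme, which repeatedly samples parts of rows and columns, attains the bound and tolerates users who violate the model. We also prove a dichotomy for the usual problem in which all products are on every list: on $N\times N$ instances, a model either requires $\Omega(N^2)$ queries or admits $O(N^{2-c})$ for some $c>0$. A combinatorial dimension decides which. The results concern queries and not running time.

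## 1. INTRODUCTION

Collaborative filtering rests on an assumption that ties the preferences of different users together. Users may fall into a few types, for instance, or their ratings may form a matrix of low rank. Each assumption has come with its own algorithm, which typically estimates the missing ratings and recommends the largest.

Drineas, Kerenidis and Raghavan [4] proposed judging such algorithms competitively. A system should ask not many more questions than are necessary, and serve nearly as many users as it could with full information. They pursued this goal for nearly low-rank matrices by reconstructing them from a few rows and columns. They closed by observing that competitive recommendation might be possible without reconstruction.

This observation leads to a general question. If the difficulty of reconstruction does not govern the cost of recommendation, what does? We answer it without choosing a particular assumption on preferences. The answer also shows that sampling rows and columns, suitably iterated, is competitive well beyond the low-rank setting.

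### 1.1 Prior theoretical work

Awerbuch *et al.* [2] improved on [4] for binary preferences. Alon *et al.* [1] showed how users in a large group of similar tastes can approximate their preferences with few probes. Adaptive low-rank completion is studied in [12], and user types with noisy feedback in [13]. For ordinal data, Park *et al.* [14] combine low rank with a probabilistic model of comparisons, while Katz-Samuels and Scott [10] allow unknown rating scales in a Lipschitz model with random features. Each of these works fixes its model in advance.

General characterizations of query complexity are known in learning theory. They include the extended teaching dimension [8], the star number [7] and the inference dimension of Kane *et al.* [9]. Applied to a whole matrix, they measure the cost of learning all or most entries. Neither is our task. Learning all entries takes $mn$ queries even at rank one, while learning most entries can miss every user's favorite. We know of no earlier characterization for recommendation.

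Our proofs borrow several tools. The symmetry argument in Section 4 and the use of consecutive differences in Section 6 descend from [9]. Section 5 uses the biclique count of [11], spread distributions as in [6], and the conditioning argument of [15]. Section 6 builds on the count of zero patterns in [16], with a determinant estimate in the spirit of [3].

### 1.2 Our main results

To each model we attach a number $\Lambda(N)$, which measures how many assignments of favorites can be concealed behind one table of answers. Suppose that the model has the closure properties stated in the abstract, and is either ordinal or has $q$ rating levels.

1. **A characterization** (Theorems 1 and 2). On instances with arbitrary lists and $m,n\le N$, we serve 99% of the users in expectation with $O(\Lambda(N)\log^3N)\cdot(m+n)$ queries. Any algorithm that serves even 1% with $c(m+n)$ queries on all such instances has $c+1=\Omega(\Lambda(N)/\log(Nq))$. For ordinal models, take $q=2$.

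2. **A competitive scheme** (Corollary 1). Our scheme is therefore within a polylogarithmic factor of the best worst-case $c$ for the model. At this price one can pass from 1% of the users to 99%, ask for ratings in $O(\log N)$ batches, and tolerate any number of users with arbitrary fixed ratings.

3. **A dichotomy** (Theorem 3). Each model has a dimension $d$. If $d$ is infinite, then $\Omega(N^2)$ queries are needed even with full lists. Otherwise $O(N^{2-1/(6d+6)}\log^3N)$ suffice.

Section 6 applies the theory to three models. The near-matching lower bound in item 1 applies to algorithms that must handle arbitrary lists. For full lists alone we obtain the upper bound and the dichotomy.

## 2. PRELIMINARIES

### 2.1 Preference models

Ratings lie in a set $\Sigma\subseteq\mathbb R$. Rows are users and columns are products.

DEFINITION 1. *A* **model** *is a nonempty family $\mathcal M$ of finite matrices over $\Sigma$ that is closed under deleting, repeating and reordering rows and columns. It has* **finite scale** *if $2\le q=|\Sigma|<\infty$. It is* **ordinal** *if $\Sigma=\mathbb R$ and it is also closed under applying a strictly increasing function to any one row. For ordinal models we set $q=2$.*

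For example, take any function $F$ on any two sets of latent features. The matrices $(F(u_i,v_j))_{i,j}$ form a model.

### 2.2 Competitive recommendations

An *instance* consists of an unknown matrix $R\in\Sigma^{m\times n}$, fixed in advance, and a known bipartite graph that gives each user a list of products. The lists are *full* if the graph is complete. The instance is *from the model* if $R\in\mathcal M$.

An algorithm knows $\mathcal M$ and may be randomized and adaptive. A query reveals a user's rating of one product on that user's list. At the end, the algorithm recommends one product from each list. A user is *served* if no product on the list has a higher rating. Users with empty lists count as served.

Following [4], an algorithm is *$f$-competitive for utility* if it serves at least $fm$ users in expectation. It has *overhead $c$* if it makes at most $c(m+n)$ queries.

A *community* is a set of users whose ratings on their lists agree with some matrix in $\mathcal M$. The algorithm is not told the communities, and nothing is assumed about the other users. Implied constants are absolute unless stated otherwise.

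## 3. HIDDEN MATCHINGS AND A LOWER BOUND

We first define the parameter (Section 3.1). We then show that any good algorithm forces it to be small (Section 3.2).

### 3.1 Defining a "hidden" matching

A *table of order $r$* is a bipartite graph $H$ with $r$ rows and $r$ columns, together with a value $b_e\in\Sigma$ on each edge. The values need not come from the model.

DEFINITION 2. *A perfect matching $\pi\subseteq H$ is* **hidden** *if there is an $r\times r$ matrix $Z\in\mathcal M$, called a witness, such that*

1. *$Z_e=b_e$ for every $e\in H\setminus\pi$;*
2. *in each row, the entry of $Z$ on $\pi$ is strictly larger than its other entries on $H$.*

*We write $\Lambda(N)$ for the least $\lambda$ such that every table of order $r\le N$ has at most $\lambda^r$ hidden matchings.*

Clearly $1\le\Lambda(N)\le N$. Whether $\pi$ is hidden does not depend on the values $b_e$ for $e\in\pi$. This will let us judge an entry without querying it.

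LEMMA 1. *A subset of a hidden matching is hidden in the table induced by its rows and columns. Moreover, $\Lambda(2N)\le2\Lambda(N)$.*

**Proof:** For the first claim, restrict the witness. For the second, take a table of order $r\le2N$ and divide its rows into two groups of size at most $N$. There are at most $2^r$ ways to divide the columns between the groups. By the first claim, each accounts for at most $\Lambda(N)^r$ hidden matchings. □

### 3.2 Few hidden matchings from good recommendations

THEOREM 1. *Let $\mathcal M$ be ordinal or of finite scale, and let $0<f\le1$. Suppose some algorithm has overhead $c$ and is $f$-competitive for utility on all instances from $\mathcal M$ with $m,n\le N$ and arbitrary lists. Then*
$$\Lambda(N)=O\big(f^{-6}(c+1)\log(Nq)\big).$$

The natural hard instance is the witness of a random hidden matching. However, the rating of one favorite might reveal the locations of others. We limit this leakage by running the algorithm on small samples of the witness.

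LEMMA 2. *Let $\mathcal M$ and $f$ be as above. Let $(H,b)$ be a table of order $r$ with $\lambda^r$ hidden matchings, where $\lambda=\Lambda(r)$, and let $s$ be an integer with*
$$1\le s\le \frac{fr}{32\ln(rq)}.$$
*Consider the $s\times s$ instances from $\mathcal M$ whose lists arise by selecting rows and columns of $H$, with repetition allowed. If an algorithm is $f$-competitive on these instances with at most $Q$ queries, then*
$$Q+s=\Omega(f^5s^2\lambda/r).$$

**Proof:** Make the algorithm query its own recommendations, for a total of at most $Q+s$ queries. Fix a witness for each hidden matching. In an ordinal model, rescale each row of the witness so that its matched entry equals one plus the largest value of $b$ in that row, leaving its other entries on $H$ unchanged. In either kind of model, a matched entry now has at most $q$ possible values.

Choose a hidden matching $\pi$ uniformly, view it as a map from rows to columns, and let $Z$ be its witness. Put $a=\lfloor fs/2\rfloor$ and $g=s-1-a$. Form a *context* from the following independent uniform choices:

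- $g$ rows $x$, each accompanied by its column $\pi(x)$;
- $a$ further rows and $a$ further columns.

For any pair $(i,j)$, add row $i$ and column $j$ to the context, and call their intersection the *corner*. This gives an $s\times s$ instance, with ratings from $Z$ and lists from $H$. Shuffle its rows and columns uniformly and run the algorithm. Use the same shuffles and coins for all $(i,j)$. Let $W$ be the set of pairs whose run queries the corner.

If $i$ and $j$ are independent and uniform, the corner is one of $(a+1)^2$ positions that are symmetric to one another. Hence
$$\mathbb E|W|\le \frac{4r^2(Q+s)}{f^2s^2}.$$

If $i$ is uniform and $j=\pi(i)$, the added row is one of $g+1$ exchangeable accompanied rows. At least $fs-a\ge fs/2$ of these are served in expectation, so the added row is served with probability at least $f/2$. Only a copy of column $\pi(i)$ serves it, and the context contains such a copy with probability at most $s/r\le f/4$. Thus
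$$\mathbb E|W\cap\pi|\ge fr/4.$$

Set $t=\lceil fr/8\rceil$ and $w=64r^2(Q+s)/(f^3s^2)$. Since $|W\cap\pi|\le r$, we have $|W\cap\pi|\ge t$ with probability at least $f/8$. By Markov's inequality, $|W|>w$ with probability at most $f/16$. The sampled rows, the further columns, the shuffles and the coins are independent of $\pi$. We can therefore fix them so that
$$|W\cap\pi|\ge t\quad\text{and}\quad |W|\le w \tag{1}$$
hold for at least $(f/16)\lambda^r$ matchings $\pi$.

The *record* of $\pi$ lists its edges that meet a row or column of the context, with their values in $Z$. There are at most $2s$ such edges, so the number of records is at most
$$(r^2q+1)^{2s}\le(rq)^{4s}\le \mathrm e^t.$$
The record determines $W$. Indeed, it determines the context, and every queryable entry other than the corner is either recorded or equal to its value in $b$. Each run can thus be simulated until it queries the corner or stops.

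A matching satisfying (1) is specified by its record, by $t$ of its edges in $W$, and by a hidden matching of the remaining table of order $r-t$. Therefore
$$\frac f{16}\lambda^r\le \mathrm e^t\left(\frac{\mathrm ew}{t}\right)^t\lambda^{r-t}.$$
This gives $\lambda\le16\mathrm e^2w/(ft)=O\big(r(Q+s)/(f^5s^2)\big)$. □

**Proof of Theorem 1:** Choose a table of order $r\le N$ that attains $\Lambda(N)$, and let $s=\lfloor fr/(32\ln(rq))\rfloor$. If $s=0$, then $\Lambda(N)\le r<32\ln(rq)/f$. Otherwise apply Lemma 2 with $Q=2cs$. □

## 4. RECOMMENDING FROM SAMPLED ROWS AND COLUMNS

The algorithm maintains a graph of candidate user-product pairs, initially the given lists. A round should discard half of the candidates while keeping a top-rated product for almost every user.

The idea is to mix a sample of true favorites with a sample of random candidates, and then remove large hidden matchings from the mixture. Strict favorites from a community form a hidden matching, so nearly all of them are removed. Random candidates rarely form one, so few of them are removed. To judge a new candidate, we add it to the mixture and see whether it is removed.

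Let $m,n\le N$ and $0<\delta\le1/2$. Set
$$\lambda=\Lambda(2N),\qquad \rho=\lceil\log_2(N/\delta)\rceil,\qquad \gamma=1/\lceil4\rho/\delta\rceil.$$

**Input to a round:** A candidate graph with $E\ge8(m+n)$ edges.

**Output:** A subset of these edges.

**The round:**

1. Split each user's edges into as few *row pieces* of size at most $\lceil E/m\rceil$ as possible. Likewise split each product's edges into *column pieces* of size at most $\lceil E/n\rceil$. Regard the pieces as the vertices of a bipartite graph $H$ on the same edges, with the true ratings as values. It has at most $2m$ rows and $2n$ columns. The *leader* of a row piece is its highest-rated edge, with ties broken by index.

2. Put
$$h=\left\lceil\frac{2^{12}mn\lambda}{\gamma E}\right\rceil,\qquad a=16h/\gamma.$$
Draw $a$ row pieces independently and uniformly, query them completely, and take their leaders. Draw also $a$ independent uniform edges, called *decoys*. Let $T$ be the resulting sequence of $2a$ edges. Query every edge in the row and column pieces of the edges of $T$.

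3. For each edge $e$, append $e$ to $T$ and order the $2a+1$ positions uniformly at random. Call a set of positions *hidden* if its edges have distinct rows and columns and form a hidden matching in the table they induce. Repeatedly remove the lexicographically first hidden set of size $16h$, until none remains. Keep $e$ if its position was removed.

4. In each row piece that has a queried edge, also keep a highest-rated queried edge.

Step 3 needs no new queries. Whether a set is hidden depends only on ratings that join the row of one position to the column of another. At least one of those two positions belongs to $T$, so the rating is known.

The full algorithm runs at most $\rho$ rounds. As soon as fewer than $8(m+n)$ candidates remain, it queries them all and gives each user the best one. Any recommendation left unspecified is arbitrary.

Our main theorem is:

THEOREM 2. *For every model and every instance with $m,n\le N$, the algorithm makes*
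$$O\big(\Lambda(N)\,\delta^{-2}\log^3(N/\delta)\,(m+n)\big)$$
*queries, in $O(\log(N/\delta))$ batches. For every community $B$, the expected number of users of $B$ who are not served is at most $\delta m$.*

We analyze a single round in two lemmas.

LEMMA 3. *The expected number of edges kept is at most $E/2$.*

**Proof:** The graph $H$ has at most $\binom{2m}{h}\binom{2n}{h}\lambda^h$ matchings of size $h$ that are hidden in their induced tables. So $h$ independent uniform edges form a hidden set with probability at most
$$\frac{h!}{E^h}\binom{2m}{h}\binom{2n}{h}\lambda^h\le\left(\frac{4\mathrm e\,mn\lambda}{hE}\right)^h.$$

Let the appended edge $e$ be uniform, so that there are $a+1$ exchangeable decoys. We have $\binom{a+1}{h}\le(17\mathrm e/\gamma)^h$. The probability that some $h$ decoys form a hidden set is therefore at most
$$\left(\frac{68\mathrm e^2mn\lambda}{\gamma hE}\right)^h\le\frac18.$$
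If no $h$ decoys do, then by Lemma 1 each removed set contains fewer than $h$ decoys. At most $(2a+1)/(16h)$ sets are removed, so at most $(a+1)/8$ decoys are removed.

By symmetry, step 3 keeps $e$ with probability at most $1/4$. Step 4 adds at most $2m\le E/4$ edges. □

Call a row piece *harmed* if none of its highest-rated edges is kept.

LEMMA 4. *For every community $B$, the expected number of harmed row pieces belonging to users of $B$ is at most $2\gamma m$.*

**Proof:** Let $e$ be the leader of a uniform row piece, so that there are $a+1$ exchangeable leaders. Write $(x_t,c_t)$ for the edge at position $t$. Call a leader position $t$ *exposed* if its user is in $B$ and its rating strictly exceeds that of every edge $(x_t,c_{t'})\in H$ with $t'\ne t$.

Exposed positions have distinct columns, since no rating exceeds itself. They have distinct rows, since a row piece has only one leader. They form a hidden set: a witness is obtained by selecting rows and columns, possibly with repetition, from the matrix of the community. By Lemma 1, fewer than $16h$ exposed positions remain at the end of step 3. By symmetry, the position of $e$ is exposed and not removed with probability at most $16h/(a+1)\le\gamma$.

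Suppose the user of $e$ is in $B$ and its position is not exposed. Then its row piece has an edge to a sampled column piece that is rated at least as highly as $e$. Step 4 protects the piece in this case. The lemma follows because there are at most $2m$ row pieces. □

**Proof of Theorem 2:** Pieces have sizes at most $2E/m$ and $2E/n$. Also $h\le2^{13}mn\lambda/(\gamma E)$, since $E\le mn$. A round thus makes at most
$$2a\left(\frac{2E}m+\frac{2E}n\right)\le2^{19}\lambda\gamma^{-2}(m+n)$$
queries, in two batches. Summing over the rounds and using Lemma 1 gives the query bound.

By Lemma 3 and Markov's inequality, the probability that $8(m+n)$ or more candidates remain after $\rho$ rounds is at most $2^{-\rho}mn/(8m)\le\delta/8$. Outside this event, every user who never had a harmed piece is served. By Lemma 4, the expected number of unserved users of $B$ is at most $2\gamma m\rho+\delta m/8\le\delta m$. □

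Combining Theorems 1 and 2 gives the competitive guarantee.

COROLLARY 1. *Let $\mathcal M$ be ordinal or of finite scale. Suppose some algorithm is $f$-competitive for utility with overhead $c$ on all instances from $\mathcal M$ with $m,n\le N$ and arbitrary lists. Then our algorithm is $(1-\delta)$-competitive on these instances with overhead*
$$O\big(f^{-6}\delta^{-2}\log^3(N/\delta)\log(Nq)\big)\cdot(c+1).$$
*With the same overhead, it gives the guarantee of Theorem 2 to every community of an arbitrary instance of this size.*

In an ordinal model, whether a matching is hidden depends only on the order of the other values within each row. The algorithm can then sort each user's inspected products by pairwise comparisons, with ties reported, at the cost of a further factor $O(\log N)$. Conversely, two ratings simulate a comparison. So the characterization also holds for comparison queries.

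## 5. WHEN COLLABORATION HELPS

We now show that $\Lambda(N)$ is either linear in $N$ or smaller by a power of $N$.

DEFINITION 3. *The* **dimension** *$d$ of a model is the largest order of a complete table in which every perfect matching is hidden. It is infinite if there is no largest order.*

By Lemma 1, such tables exist for every finite order up to $d$.

THEOREM 3. *Let $\mathcal M$ be ordinal or of finite scale, and consider $N\times N$ instances from $\mathcal M$.*

1. *If $d=\infty$, every $f$-competitive algorithm needs $\Omega(f^5N^2)-N$ queries, even for full lists.*
2. *If $d<\infty$, then $\Lambda(N)=O(N^{1-1/(6d+6)})$. Hence $O\big(\delta^{-2}N^{2-1/(6d+6)}\log^3(N/\delta)\big)$ queries suffice to be $(1-\delta)$-competitive, for any lists.*

**Proof of part 1:** Take a complete table of sufficiently large order $r$ in which all matchings are hidden. Since $(r!)^{1/r}$ increases with $r$, we have $\Lambda(r)=(r!)^{1/r}\ge r/\mathrm e$. Apply Lemma 2 with $s=N$. All the instances it uses have full lists. □

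For part 2, put $k=d+1\ge2$ and fix a table $(H,b)$ of order $r\ge3$. Call a matching of $k$ edges *forbidden* if it is not hidden in its induced table. Every complete $k\times k$ subgraph of $H$ contains a forbidden matching, and no hidden matching contains one. Set
$$p=20\,r^{-1/(6k)},\qquad t=\lceil r^{2/5}\rceil,\qquad \theta=1/\ln r.$$
We must show that the table has at most $(O(pr))^r$ hidden matchings. This is trivial if $p>1$, so assume $p\le1$.

Given a distribution $\mu$ on the edges of $H$, call an edge *heavy* if its probability is at least $\theta/r^2$. Call $\mu$ *rich* if at least $pr^2$ edges are heavy.

LEMMA 5. *If $\mu$ is rich, then $t$ independent samples from $\mu$ contain a forbidden matching with probability at least $1/2$.*

**Proof:** Let $\alpha=(p/2)^k/2$. Since $r^{1/15}/\ln r\ge\mathrm e/15$,
$$\alpha^2t\theta\ge 10^{2k}\,\mathrm e/60\ge32k^3. \tag{2}$$
As $t\theta\le r^2$, this implies $\alpha r\ge k$, and hence $pr\ge2k$.

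Work in the graph of heavy edges. A column of degree $D$ is adjacent to all rows of a uniform $k$-set with probability at least $(\max\{D-k,0\}/r)^k$. By convexity, the expected number of common neighbors is at least $(p/2)^kr=2\alpha r$. So at least an $\alpha$ fraction of the $k$-sets have $\alpha r$ or more common neighbors.

Choose one of these sets uniformly, and choose $k$ of its common neighbors uniformly. Let $J$ be a forbidden matching in the resulting complete subgraph. Any fixed matching of $\ell\ge1$ edges is contained in $J$ with probability at most
$$\frac1\alpha\left(\frac kr\right)^\ell\left(\frac k{\alpha r}\right)^\ell\le\sigma^\ell,\qquad\text{where }\sigma=\left(\frac{k}{\alpha r}\right)^2.$$

Let $Y$ contain each heavy edge independently with probability $\eta=t\theta/(8r^2)$. Put $X=\eta^{-k}\Pr_J[J\subseteq Y]$, so that $\mathbb EX=1$. By (2), $\sigma/\eta\le1/(4k)$. If $J'$ is an independent copy of $J$, summing over the possible intersections gives
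$$\mathbb EX^2=\mathbb E\,\eta^{-|J\cap J'|}\le\sum_{\ell=0}^k\binom k\ell\left(\frac\sigma\eta\right)^\ell\le\mathrm e^{1/4}<\frac43.$$
By Cauchy–Schwarz, $Y$ contains a forbidden matching with probability at least $3/4$.

Finally, draw a Poisson number of samples from $\mu$, with mean $t/4$. The heavy edges appear independently, each with probability at least $1-\mathrm e^{-2\eta}\ge\eta$. More than $t$ samples are drawn with probability at most $1/4$. The lemma follows. □

**Proof of part 2:** Suppose the table has $\lambda^r\ge1$ hidden matchings, and let $\pi$ be a uniform one. Draw independent uniform rows $x_1,x_2,\ldots$ and put $e_u=(x_u,\pi(x_u))$. Writing $\mathrm{Ent}$ for entropy in nats, define
$$h_u=\frac1r\sum_x\mathrm{Ent}(\pi(x)\mid e_1,\ldots,e_u)=\mathrm{Ent}(e_{u+1}\mid e_1,\ldots,e_u)-\ln r.$$
These numbers lie in $[0,\ln r]$, and they are nonincreasing by exchangeability. Subadditivity gives
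$$r\ln\lambda=\mathrm{Ent}(\pi)\le u\ln r+rh_u. \tag{3}$$

Let $s=\lceil r^{9/10}\rceil$. By telescoping, $\sum_{u=0}^{s-1}(h_u-h_{u+t})\le t\ln r$. Fix $u<s$ with $h_u-h_{u+t}\le(t\ln r)/s$.

Condition on $e_1,\ldots,e_u$. Let $\mu$ be the law of the next edge and $P$ the joint law of the next $t$ edges. Every marginal of $P$ is $\mu$, so
$$\mathbb E\,\mathrm{KL}(P\,\|\,\mu^t)=\sum_{v=0}^{t-1}(h_u-h_{u+v})\le\frac{t^2\ln r}s=O(1/\ln r).$$
A sample from $P$ never contains a forbidden matching. If $\mu$ is rich, Lemma 5 shows that the support of $P$ has $\mu^t$-measure at most $1/2$, so the divergence is at least $\ln2$. Hence $\mu$ is rich with probability $O(1/\ln r)$. These outcomes contribute $O(1)$ to $h_u$.

Suppose instead that $\mu$ is not rich, and let row $x$ have $D_x$ heavy edges. The conditional probability that $(x,\pi(x))$ is not heavy is at most $\theta$. The conditional entropy of $\pi(x)$ is thus at most $\ln2+\ln(1+D_x)+\theta\ln r$. By concavity, its average over $x$ is at most $\ln(1+pr)+2$.

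It follows that $h_u\le\ln(pr)+O(1)$, and (3) gives $\lambda=O(pr)$. The query bound comes from Theorem 2. □

The saving of order $1/d$ in the exponent of $\Lambda$ is best possible.

LEMMA 6. *For each fixed $k\ge2$, there is a model with $\Sigma=\{0,1\}$, dimension less than $2k$, and $\Lambda(N)=\Omega(N^{1-2/(k+1)})$. The constant may depend on $k$.*

**Proof:** Take the closure, under the operations of Definition 1, of the binary matrices with no $k\times k$ zero submatrix. A complete table of order $2k$ that hides every matching must be zero, so its witnesses are permutation matrices. These have distinct rows, distinct columns and a $k\times k$ zero submatrix, so they are not in the model.

The deletion method [5] gives a $K_{k,k}$-free graph on $N+N$ vertices with $E=\Omega(N^{2-2/(k+1)})$ edges and maximum degree $\Delta=O(E/N)$. Give its edges the value zero. Every matching is hidden in its induced table, by the witness that has ones exactly on the matching and on the non-edges. For $h=\lfloor E/(4\Delta)\rfloor=\Omega(N)$, choosing edges one at a time yields at least $(E/2)^h/h!\ge(E/(2N))^h$ matchings of size $h$. They lie in at most $4^N$ induced tables, so $\Lambda(N)=\Omega(E/N)$. □

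## 6. THREE MODELS

To obtain a query bound for a model, it now suffices to count. We illustrate this with three ordinal models. In each, all features and all functions $\varphi$ are unknown.

THEOREM 4.

1. *(Best attribute.) Let $R_{ij}=\max_{\ell\le k}\varphi_{i\ell}(v_{j\ell})$, with real attributes $v_{j\ell}$ and nondecreasing $\varphi_{i\ell}$. Then $\Lambda(N)\le k^2$.*
2. *(Worst attribute.) If the maximum is replaced by a minimum, the dimension is infinite already for $k=2$.*
3. *(Low rank on private scales.) Let $R_{ij}=\varphi_i(A_{ij})$, where each $\varphi_i$ is strictly increasing and $A$ has rank at most $k$ and entries in $\{0,1,\ldots,U\}$, with $U\ge1$. Then $\Lambda(N)=O(k^2\log^3(2U))$.*

Thus in the first and third models, nearly $k^2(m+n)$ comparisons serve 99% of the users in expectation, up to factors polylogarithmic in $N$ and $U$. In the second, a constant fraction of the matrix must be read.

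**Proof of parts 1 and 2:** Given a hidden matching $\pi$ and its witness, color row $x$ and column $\pi(x)$ with an attribute $\ell$ that attains the maximum in their entry. Every other neighbor $c$ of $x$ has $v_{c\ell}<v_{\pi(x)\ell}$. A different perfect matching between the rows and columns of color $\ell$ would have a smaller sum of these attributes. This is impossible, since it uses the same columns. So the colors determine $\pi$, and there are at most $k^{2r}$ colorings.

For part 2, take $v_j=(j,-j)$, $\varphi_{i1}(z)=\mathbf 1[z\ge i]$ and $\varphi_{i2}(z)=\mathbf 1[z\ge-i]$. This gives the identity matrix. The model therefore contains all permutation matrices, and the complete zero table hides every matching. □

Part 3 needs a bound on the places where bilinear sequences can jump.

LEMMA 7. *Let $L\ge3$, and for $x=1,\ldots,s$ let $y_x:\mathbb R^k\times\mathbb R^D\to\mathbb R^{K_x}$ be bilinear. Call $(p_1,\ldots,p_s)$ a $\beta$-pattern if there are $u_1,\ldots,u_s$ and a common $V$ such that each vector $y=y_x(u_x,V)$ satisfies*
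$$y(p_x)=1,\qquad |y|_2\le2^L,\qquad \sum_{p<p_x}y(p)^2\le\beta^2.$$
*There are at most $(30kL^3)^s\binom{D+s}{s}$ patterns for $\beta=2^{-8}$, and at most $2^{18s}$ times this bound for $\beta=1$.*

**Proof:** First let $\beta=2^{-8}$ and put $X=30kL^3$. We use induction on $s$, the case $s=0$ being trivial. Let $\mathcal P$ be the set of patterns. For each $p\in\mathcal P$ fix witnessing vectors $y_x^p$. Let $z_x^p$ agree with $y_x^p$ before position $p_x$ and vanish elsewhere. Define
$$M_{pg}=\prod_{x=1}^s\big(y^p_x(g_x)-z^p_x(g_x)\big),\qquad p,g\in\mathcal P.$$
The diagonal entries are 1, and $M_{pg}=0$ unless $g\ge p$ coordinatewise. Hence $\det M=1$.

Expanding the product writes $M$ as a signed sum, over $S\subseteq\{1,\ldots,s\}$, of the matrices
$$M^S_{pg}=\prod_{x\in S}y^p_x(g_x)\prod_{x\notin S}z^p_x(g_x).$$
The rows of $M^S$ have length at most $2^{L|S|}2^{-8(s-|S|)}$. Write $M=M'+M''$, where $M'$ collects the terms with $|S|\ge s/L$. The rows of $M'$ have length at most $2^{(L+1)s}$. Those of $M''$ have length at most $2^s\cdot2^s\cdot2^{-4s}=4^{-s}$.

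Let $\kappa$ be the rank of $M'$. Apply to the rows of $M$ the linear map that multiplies the row space of $M'$ by $2^{-(L+3)s}$ and fixes its orthogonal complement. The determinant becomes $2^{-(L+3)s\kappa}$, and each row now has length at most $2\cdot4^{-s}\le2^{-s}$. Hadamard's inequality gives
$$|\mathcal P|\le(L+3)\kappa. \tag{4}$$

To bound $\kappa$, fix $S$ of size $w\ge s/L$ and group the columns $g$ of $M^S$ by their coordinates outside $S$. These coordinates form a pattern for the remaining $s-w$ maps. By induction there are at most $X^{s-w}\binom{D+s-w}{s-w}$ groups.

Within a group, the second product is the same for all columns. The first is a polynomial evaluated at the witness of $p$. It is linear in each $u_x$ with $x\in S$, and has degree $w$ in $V$. So a group spans at most $k^w\binom{D+w}{w}$ dimensions. Using
$$\binom{D+w}{w}\binom{D+s-w}{s-w}\le\binom sw\binom{D+s}{s}\qquad\text{and}\qquad\binom sw\le(\mathrm eL)^w,$$
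and summing over $S$, we obtain
$$\kappa\le X^s\binom{D+s}s\sum_{w\ge1}\left(\frac{\mathrm e^2L^2k}{X}\right)^w\le\frac{X^s}{4L-1}\binom{D+s}s.$$
Together with (4), this completes the induction.

For $\beta=1$, retain each output coordinate of each map independently with probability $2^{-17}$. Fix a 1-pattern and its witnesses. By Markov's inequality, the retained coordinates before $p_x$ have squared length at most $2^{-16}$ with probability at least $1/2$. This event is independent of whether $p_x$ is retained. So the pattern becomes a $2^{-8}$-pattern of the retained maps with probability at least $2^{-18s}$. Taking expectations finishes the proof. □

**Proof of part 3:** Fix a table of order $r$. List the neighbors of each row $x$ as $c_1,c_2,\ldots$ in nonincreasing order of $b$. Write $A_{xc}=u_x\cdot v_c$ and $V=(v_c)_c\in\mathbb R^{kr}$. Define the bilinear maps
$$y_x(p)=u_x\cdot(v_{c_p}-v_{c_{p-1}}),\qquad p\ge2.$$

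Suppose a hidden matching pairs $x$ with $c_p$, where $p\ge2$. In its witness, $A_{xc}$ is nonincreasing along the other neighbors, while $A_{xc_p}\ge A_{xc_1}+1$. Therefore
$$y_x(p)\ge1+\sum_{p'<p}|y_x(p')|\qquad\text{and}\qquad|y_x|_2\le|y_x|_1\le3U.$$
Divide $u_x$ by $y_x(p)$. The rows not matched to their first neighbor then give a 1-pattern, with $L=\max\{3,\lceil\log_2(3U)\rceil\}$. There are at most $2^r$ choices for this set of rows. By Lemma 7, the number of hidden matchings is at most
$$2^r\,(2^{18}\cdot30kL^3)^r\binom{kr+r}{r}\le\big(O(k^2L^3)\big)^r.\qquad\square$$

## 7. CONCLUSIONS AND OPEN PROBLEMS

For ordinal and finite-scale models, hidden matchings determine the worst-case overhead of noiseless recommendation from lists, up to polylogarithmic factors. The scheme that attains this bound never estimates an unobserved rating.

Its main limitation is computational. Step 3 searches for large hidden matchings, and we give no efficient way to do so. An efficient version for low rank on private scales would be particularly interesting.

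For full lists, Theorem 3 identifies the models in which collaboration saves more than a constant factor, but it does not determine the saving. Noisy answers and approximately best products also lie outside our analysis. Finally, users sampled in the early rounds still answer long questionnaires, so the question in [4] of how to compensate them applies here as well.
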